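# Social Network Kernels: Convergence from a Single Energy Comparison

Claude

*Autonomous unpublished manuscript*

**Noyaux pour les réseaux sociaux : la convergence par une seule comparaison d'énergies**

## Abstract

Sahbi and Audibert (2009) define a similarity between linked images by minimizing an entropy-regularized quadratic energy. Their main theorem states that the minimizer is unique and is the geometric limit of an explicit iteration. The proofs we know have two parts: first-order conditions show that minimizers are fixed points, and a Lipschitz estimate shows that the iteration contracts.

We give a proof with one part. Comparing the energy of a minimizer with that of the next iterate shows directly that each step moves closer to every minimizer. Uniqueness, the fixed-point equation and the rate follow together. No boundary analysis, Lagrange multiplier, Jacobian or fixed-point theorem is needed.

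## Résumé

Nous donnons une preuve courte du théorème de Sahbi et Audibert (2009). Une seule comparaison d'énergies montre que chaque itération se rapproche de tout minimiseur. L'unicité, l'équation de point fixe et la convergence géométrique en découlent simultanément.

**Keywords:** Context-Dependent Kernels, Entropy Regularization, Softmax Iteration, Pinsker's Inequality.

## 1. Introduction

Two images in a social network may resemble each other through their content or through their neighbors. The kernel of Sahbi and Audibert (2009) combines both in one energy, minimized over probability distributions on pairs of images. Related energies appear in Sahbi et al. (2008, 2011). The construction rests on Proposition 1 of the 2009 paper, which makes the kernel well defined and computable when the links are weighted lightly enough. This note simplifies the proof of that theorem.

### 1.1 Background and Motivations

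The original proof first excludes minimizers on the boundary of the simplex and obtains a fixed-point equation from a Lagrange multiplier. It then bounds the Lipschitz constant of the update, treating the normalization and the exponential separately.

The second part can be shortened, because the update is a softmax of an affine map. Estimates for such maps are classical in statistical mechanics (Simon, 1979) and in optimization (Nesterov, 2005). Nair (2025) shows through the Jacobian that softmax is $1/2$-Lipschitz in every $\ell_p$ norm. Wang (2026) obtains the sharp Euclidean contraction threshold for affine softmax iterations, and treats the variational problem separately through curvature and optimality conditions. Lascu and Majka (2025) also combine a contraction with a first-order condition, in a mean-field setting. In each case, convergence of the iteration and optimality of its limit require different arguments.

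### 1.2 Goals and Contributions

Let $\psi$ be the update, $f$ the energy and $\mathbf M$ any minimizer. The only consequence of minimality that we use is
$$f(\mathbf M)\le f(\psi(\mathbf K)).$$

(i) We turn this comparison into a bound on $\|\psi(\mathbf K)-\mathbf M\|_1$ in terms of $\|\mathbf K-\mathbf M\|_1$. We need not know beforehand that $\mathbf M$ has positive entries, is stationary or is a fixed point.

(ii) This bound gives the whole theorem, in the original norm and with the original rate. One of the two original hypotheses is not used.

The ingredients are classical: the Gibbs variational identity and Pinsker's inequality. Writing the energy relative to the next Gibbs distribution also underlies the "entropy sandwich" of Nitanda et al. (2022) and Chizat (2022) for convex energies. Bounding distances by comparing objective values is familiar from proximal methods (Chen and Teboulle, 1993) and perturbation analysis (Bonnans and Shapiro, 2000). Our contribution is the observation that one such comparison replaces both parts of the proof.

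Section 2 gives the setting and the statements. Section 3 compares the proofs, Section 4 discusses constants and hypotheses, and Section 5 concludes. The main argument is in the appendix.

## 2. Network-Dependent Similarity

Matrices are real and $n\times n$, a prime denotes transposition, and $\mathbf u$ is the matrix of ones. The functions $\exp$ and $\log$, inequalities between matrices, and the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are all entrywise, with $0\log0=0$. We write
$$\langle\mathbf X,\mathbf Y\rangle=\mathrm{Tr}(\mathbf X\mathbf Y'),\qquad \mathcal B=\{\mathbf K:\mathbf K\ge0,\ \|\mathbf K\|_1=1\}.$$

### 2.1 Context and Links

Each of finitely many link types $\omega$ has an adjacency matrix $\mathbf P_\omega\ge0$, possibly weighted and nonsymmetric. Given weights $\alpha\ge0$ and $\beta>0$, define
$$
\mathcal A\mathbf K=\frac\alpha\beta\sum_\omega\big(\mathbf P_\omega\mathbf K\mathbf P_\omega'+\mathbf P_\omega'\mathbf K\mathbf P_\omega\big),\qquad
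\zeta=\frac\alpha\beta\sum_\omega\big\|\mathbf P_\omega\mathbf u\mathbf P_\omega'+\mathbf P_\omega'\mathbf u\mathbf P_\omega\big\|_\infty .
$$
The linear map $\mathcal A$ is self-adjoint, since $\langle\mathbf X,\mathbf P\mathbf Y\mathbf P'\rangle=\langle\mathbf P'\mathbf X\mathbf P,\mathbf Y\rangle$. Its coefficients are nonnegative and $\|\mathcal A\mathbf u\|_\infty\le\zeta$. Hence, whenever the entries of $\mathbf J$ sum to zero,
$$
\|\mathcal A\mathbf J\|_\infty\le\zeta\|\mathbf J\|_\infty\le\frac\zeta2\|\mathbf J\|_1. \tag{1}
$$
The last step holds because the positive and negative parts of $\mathbf J$ each have mass $\|\mathbf J\|_1/2$.

### 2.2 Similarity Design

Let $\mathbf D$ be the matrix of distances between image descriptors. Our main argument allows any real matrix. The kernel is defined by the problem
$$
\min_{\mathbf K\in\mathcal B}\ \mathrm{Tr}(\mathbf K\mathbf D')+\beta\,\mathrm{Tr}(\mathbf K\log\mathbf K')-\alpha\sum_\omega\mathrm{Tr}(\mathbf K\mathbf P_\omega\mathbf K'\mathbf P_\omega'). \tag{2}
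$$
Since $\mathrm{Tr}(\mathbf K\mathbf P\mathbf K'\mathbf P')=\langle\mathbf K,\mathbf P\mathbf K\mathbf P'\rangle=\langle\mathbf K,\mathbf P'\mathbf K\mathbf P\rangle$, the objective equals $\beta f(\mathbf K)$, where
$$
f(\mathbf K)=\langle\mathbf K,\ \mathbf D/\beta+\log\mathbf K\rangle-\tfrac12\langle\mathbf K,\mathcal A\mathbf K\rangle. \tag{3}
$$
The update $\psi$ and the iterates are
$$
G(\mathbf K)=\exp(-\mathbf D/\beta+\mathcal A\mathbf K),\qquad \psi(\mathbf K)=\frac{G(\mathbf K)}{\|G(\mathbf K)\|_1},
$$
$$
\mathbf K^{(0)}=\frac{\exp(-\mathbf D/\beta)}{\|\exp(-\mathbf D/\beta)\|_1},\qquad \mathbf K^{(t)}=\psi(\mathbf K^{(t-1)}).
$$

### 2.3 Solution

**Proposition 1** *Suppose that $L=\zeta\exp(\zeta)<1$. Then problem (2) has exactly one solution $\tilde{\mathbf K}$. This solution is the only fixed point of $\psi$ in $\mathcal B$, and the iterates converge to it with*
$$
\|\mathbf K^{(t)}-\tilde{\mathbf K}\|_1\le L^t\,\|\mathbf K^{(0)}-\tilde{\mathbf K}\|_1\qquad(t\ge0). \tag{4}
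$$

**Proof** Given in the appendix. ■

This is the theorem of Sahbi and Audibert, without their additional hypothesis $\|\exp(-\mathbf D/\beta)\|_1\ge2$. It comes from the following inequality, which holds for every value of $\zeta$.

**Lemma 2** *If $\mathbf M$ minimizes $f$ on $\mathcal B$, then for every $\mathbf K\in\mathcal B$,*
$$
(1-\zeta/2)\,\|\psi(\mathbf K)-\mathbf M\|_1\le\zeta\,\|\mathbf K-\mathbf M\|_1. \tag{5}
$$

**Proof** Given in the appendix. ■

The lemma uses Pinsker's inequality: for $\mathbf M,\mathbf Q\in\mathcal B$ with all entries of $\mathbf Q$ positive,
$$
\mathrm{KL}(\mathbf M\,\|\,\mathbf Q):=\langle\mathbf M,\log\mathbf M-\log\mathbf Q\rangle\ \ge\ \tfrac12\|\mathbf M-\mathbf Q\|_1^2. \tag{6}
$$
The appendix includes its short standard proof.

### 2.4 Reproducing Kernel Hilbert Space

For completeness we also derive the Mercer property. The argument in this subsection is that of Sahbi and Audibert.

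**Proposition 3** *Suppose that $L<1$ and that $\mathbf S=\exp(-\mathbf D/\beta)$ is symmetric positive definite. Then so are $\tilde{\mathbf K}$ and all the $\mathbf K^{(t)}$.*

**Proof** By Schur's theorem, the entrywise product $\circ$ of positive semi-definite matrices is positive semi-definite (Horn and Johnson, 2013, Section 7.5). If $\mathbf K$ is symmetric positive semi-definite, so is $\mathcal A\mathbf K$. Therefore
$$
G(\mathbf K)=\mathbf S+\sum_{j\ge1}\frac{\mathbf S\circ(\mathcal A\mathbf K)^{\circ j}}{j!}
$$
is symmetric positive definite, and so is $\psi(\mathbf K)$. Induction from $\mathbf K^{(0)}=\mathbf S/\|\mathbf S\|_1$ covers the iterates. Their limit is positive semi-definite, and $\tilde{\mathbf K}=\psi(\tilde{\mathbf K})$ makes it positive definite. ■

The hypothesis on $\mathbf S$ holds when $\mathbf D$ consists of the Euclidean distances, or squared distances, between pairwise distinct descriptors (Wendland, 2005, Chapter 7). Distinctness is necessary, since otherwise $\mathbf K^{(0)}$ has two equal rows.

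## 3. Comparison of Proofs

The simplest earlier route we know keeps the first part of the original proof and replaces the second by a softmax estimate. All three proofs in Table 1 use compactness and a norm bound on $\mathcal A$. The table lists what else they need.

**Table 1:** Ingredients of three proofs of Proposition 1.

| Step | Original proof | With a softmax estimate | This note |
|---|---|---|---|
| Minimizers are interior | Infinite slope of entropy | Same | Not needed |
| Minimizers are fixed points | Gradient of the energy and Lagrange multiplier | Same | Case $\mathbf K=\mathbf M$ of (5) |
| Distance estimate | Normalization bound, partial derivatives of $G$, bound on $G$, Taylor's formula | Softmax Jacobian, its operator norm, mean value inequality | One identity and Pinsker's inequality |

The saving is that the argument for the last row also disposes of the first two. The only differentiation left is in the one-variable proof of (6), which involves neither the links nor the iteration.

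## 4. Discussion

**Constants.** Lemma 2 gives the rate $\zeta/(1-\zeta/2)$ for all $\zeta<2/3$, from any starting point in $\mathcal B$. The original condition is $\zeta<0.567\ldots$

The range $\zeta<2$ and the rate $\zeta/2$, which follow from Nair (2025) and Wang (2026), cost one more standard line. For $\mathbf K_1,\mathbf K_2\in\mathcal B$ and $\mathbf Q_i=\psi(\mathbf K_i)$, add (6) in both directions:
$$
\|\mathbf Q_1-\mathbf Q_2\|_1^2\le\langle\mathbf Q_1-\mathbf Q_2,\log\mathbf Q_1-\log\mathbf Q_2\rangle=\langle\mathbf Q_1-\mathbf Q_2,\mathcal A(\mathbf K_1-\mathbf K_2)\rangle .
$$
By (1), $\psi$ is therefore $\zeta/2$-Lipschitz for $\|\cdot\|_1$. When $\zeta<2$, taking $\mathbf K=\mathbf M$ in (5) shows that every minimizer is a fixed point. So Proposition 1 holds in that range with $\zeta/2$ in place of $L$. The appendix does not use this refinement.

**Signs.** Nonnegativity of the weights and adjacency matrices is implicit in the source and is used in its proof. The statement is false for signed adjacency matrices. Take $n=2$, $\alpha=\beta=1$, two descriptors at distance $1$, and a single matrix $\mathbf P=vv'$ with $v=(1,-1)'$. Then $\zeta=0$, so (4) would force $\mathbf K^{(1)}=\mathbf K^{(2)}$. But $m_t=v'\mathbf K^{(t)}v$ satisfies $m_0=\tanh(1/2)$ and $m_{t+1}=\tanh(1/2+2m_t)$, so it increases strictly.

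## 5. Conclusion

A minimizer has no more energy than the next iterate. With Pinsker's inequality, this fact draws the iteration toward every minimizer, which proves uniqueness and convergence together. Only self-adjointness and bound (1) were used about the links, so the proof applies to any entropy-regularized quadratic energy on a finite simplex with these two properties.

## Appendix

**Proof of Proposition 1** The continuous function $f$ has a minimizer on the compact set $\mathcal B$. Let $\mathbf M$ be any minimizer. Since $L<1$ forces $\zeta<1$, we have $(1-\zeta/2)e^\zeta\ge(1-\zeta/2)(1+\zeta)\ge1$. Lemma 2 thus gives
$$
\|\psi(\mathbf K)-\mathbf M\|_1\le L\,\|\mathbf K-\mathbf M\|_1\qquad(\mathbf K\in\mathcal B). \tag{7}
$$
By induction, $\|\mathbf K^{(t)}-\mathbf M\|_1\le L^t\|\mathbf K^{(0)}-\mathbf M\|_1$. Every minimizer is then the limit of the same sequence, so there is only one, and (4) holds. Taking $\mathbf K=\mathbf M$ in (7) shows that $\mathbf M$ is a fixed point. Taking for $\mathbf K$ any fixed point shows that $\mathbf K=\mathbf M$. ■

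**Proof of Lemma 2** Put $\mathbf Q=\psi(\mathbf K)$ and $Z=\|G(\mathbf K)\|_1$. The entries of $\mathbf Q$ are positive, and $\mathbf D/\beta=\mathcal A\mathbf K-\log\mathbf Q-(\log Z)\mathbf u$. Substituting in (3) gives, for all $\mathbf X\in\mathcal B$,
$$
f(\mathbf X)=\mathrm{KL}(\mathbf X\,\|\,\mathbf Q)+\langle\mathbf X,\mathcal A\mathbf K\rangle-\tfrac12\langle\mathbf X,\mathcal A\mathbf X\rangle-\log Z .
$$
As $\mathcal A$ is self-adjoint, the comparison $f(\mathbf M)\le f(\mathbf Q)$ reads
$$
\mathrm{KL}(\mathbf M\,\|\,\mathbf Q)\le\langle\mathbf Q-\mathbf M,\mathcal A\mathbf J\rangle,\qquad\text{where }\ \mathbf J=\mathbf K-\frac{\mathbf M+\mathbf Q}2 .
$$
Let $\delta=\|\mathbf Q-\mathbf M\|_1$. The entries of $\mathbf J$ sum to zero, and $\|\mathbf J\|_1\le\|\mathbf K-\mathbf M\|_1+\delta/2$. Using (6) on the left and (1) on the right, we get
$$
\frac{\delta^2}2\ \le\ \delta\,\|\mathcal A\mathbf J\|_\infty\ \le\ \frac{\zeta\delta}2\Big(\|\mathbf K-\mathbf M\|_1+\frac\delta2\Big).
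$$
If $\delta=0$, then (5) is trivial. Otherwise, dividing by $\delta/2$ gives (5). ■

**Proof of Pinsker's inequality (6)** This is the usual Cauchy–Schwarz argument (see, e.g., Nesterov, 2005). Let $\mathbf H=\mathbf M-\mathbf Q$ and $\varphi(s)=\mathrm{KL}(\mathbf Q+s\mathbf H\,\|\,\mathbf Q)$, which is continuous on $[0,1]$. For $0\le s<1$, the entries of $\mathbf Q+s\mathbf H$ are positive and sum to one, so
$$
\varphi''(s)=\sum_{i,j}\frac{\mathbf H_{ij}^2}{\mathbf Q_{ij}+s\mathbf H_{ij}}\ \ge\ \|\mathbf H\|_1^2 .
$$
Since $\varphi(0)=0$ and $\varphi'(0)=\sum_{i,j}\mathbf H_{ij}=0$, it follows that $\varphi(s)\ge s^2\|\mathbf H\|_1^2/2$. Let $s\to1$. ■
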